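# The number of constraints needed to imply local inequalities in relaxations of binary quadratic programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Compact linearizations of binary quadratic programs (BQPs) let few constraints imply many inequalities. We determine, up to logarithmic factors, how far this can be taken for inequalities in a fixed number of variables. We consider all linear and semidefinite formulations of polynomial size that represent all products of $n$ binary variables and do not depend on the objective. Only linear constraints are counted. Auxiliary variables, bounds on scalar variables and semidefiniteness conditions are free.

For every fixed $r$, an explicit semidefinite relaxation with $O(n^r)$ constraints is optimal in the following sense. If it does not imply a given inequality, then implying that inequality for all choices of variables and their complements takes $\Omega((n/\log n)^{r+1})$ constraints. The first two of these relaxations are Shor's relaxation and its intersection with the standard linearization. Among linear formulations, the Sherali–Adams relaxations are optimal in the same sense. We deduce that matching level $d\ge2$ of Lasserre's hierarchy takes $\Omega((n/\log n)^{2d})$ constraints. Under packing or assignment constraints whose largest solutions have $k\ge\ln^4n$ ones, and with a small fixed tolerance, $k$ takes the place of $n$ up to logarithmic factors.

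**Keywords** Binary quadratic programming · Linearization · Semidefinite programming · Extended formulations

**Mathematics Subject Classification** 68Q17 · 90C09 · 90C20 · 90C22

## 1 Introduction

This paper is concerned with relaxations of problems of the form

$$\min\{x^TQx+c^Tx \mid x\in X\},\qquad X\subseteq\{0,1\}^n,$$

in which each product $x_ix_j$ is replaced by a continuous quantity $y_{ij}$. The standard linearization imposes

$$y_{ij}\ge0,\qquad y_{ij}\le x_i,\qquad y_{ij}\le x_j,\qquad y_{ij}\ge x_i+x_j-1 \tag{1}$$

for every pair. Stronger relaxations add inequalities for all triples, quadruples and so on, and the number of constraints quickly becomes an obstacle to solving them.

The inductive linearization of Mallach (2021) shows that such inequalities need not be written down individually. Together with bounds on the variables, $2n$ constraints linearize all products of a knapsack problem. For certain constraints with right hand side one or two, a compact system even implies (1) at fractional points. For larger right hand sides this implication is lost. Two questions arise. How strong can a relaxation with a given number of constraints be, if any implicit mechanism is allowed? And how much can the linear constraints of the problem help?

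We answer both questions, up to logarithmic factors, for *local* inequalities, that is, inequalities in a fixed number of variables. Besides bounded auxiliary variables, we admit large positive semidefinite matrices. For formulations of polynomial size, the results are as follows.

- There is an explicit hierarchy $H_1,H_2,\dots$ of relaxations, where $H_r$ has $O(n^r)$ constraints. Suppose that a local inequality is first implied at level $r\ge2$. Then implying all its copies under relabeling and complementing variables takes $\Omega((n/\log n)^r)$ constraints. Thus either $O(n)$ constraints suffice, or the exponent is an integer that can be read off from the inequality.
- With $o(n^2/\log^2n)$ constraints, some inequality (1) is violated by at least $1/8-o(1)$. Shor's relaxation attains $1/8$ with $n+1$ constraints.
- The triangle inequalities, and any fixed improvement on the Goemans–Williamson ratio, require $\Omega(n^3/\log^3n)$ constraints. Matching level $d\ge2$ of Lasserre's hierarchy requires $\Omega((n/\log n)^{2d})$.
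- These bounds concern $X=\{0,1\}^n$. For packing and assignment problems whose largest solutions have $k\ge\ln^4n$ ones, the required number is $k^r$ up to logarithmic factors, provided a small fixed violation is tolerated.

Our formulations represent all products and serve all objectives. Methods that build the objective into their constraints, like that of Glover (1975), are not covered. We also do not claim that $H_r$ dominates its competitors on every objective involving all $n$ variables.

Section 2 reviews related work. The model, the hierarchy and the main theorem are given in Sect. 3, and the theorem is proved in Sect. 4. Linear constraints are the subject of Sect. 5. Section 6 contains applications, and Sect. 7 concludes.

## 2 Relaxation methods and lower bounds for BQPs

System (1) goes back to Glover and Woolsey (1974), and Padberg (1989) studied it together with the triangle inequalities. Linearizations that save constraints by exploiting assignment equations were introduced by Liberti (2007), revised by Mallach (2018), and extended to general linear constraints by Mallach (2021).

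Systematic strengthenings are due to Sherali and Adams (1990) and, starting from the relaxation of Shor (1987), to Lasserre (2001). Several cheaper alternatives to the latter have been proposed. For the maximum cut problem, Anjos and Wolkowicz (2002) gave second liftings with $O(n^2)$ and $O(n^3)$ constraints; see also Laurent (2004). Their cubic relaxation prescribes matrix entries for intersecting pairs only, and $H_r$ extends this principle to all orders. The block-diagonal hierarchies of Gvozdenović et al. (2009) have a similar purpose.

The closest lower bounds concern the total size of a formulation. Chan et al. (2016) showed that linear programs with $n^{d/2}$ inequalities approximate constraint satisfaction problems no better than $d$ Sherali–Adams rounds. Lee et al. (2015, Theorem 1.8) showed that, for an inequality of sum-of-squares degree $d+2$, the matrix order needed for all its copies lies between $\Omega((n/\log n)^{d/4})$ and $1+n^{1+d/2}$. Much larger size bounds for approximation have been obtained since (Kothari and Lin 2026).

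These results do not exclude formulations that have few constraints but a larger polynomial number of variables, which is the trade that compact linearizations make. From the first two papers we take random placements and test functions. We also take their approximation of scalar functions by functions of few variables, and of matrix functions by low-degree squares. The additional step here is to exploit that all dual solutions lie in a space of low dimension. This identifies the individual matrix entries that a formulation can control, and yields the exact exponent.

## 3 Formulations with few constraints

We encode $x\in\{0,1\}^n$ by the signs $\sigma_i=1-2x_i$ and write $\sigma_U=\prod_{i\in U}\sigma_i$ for $U\subseteq[n]=\{1,\dots,n\}$. Accordingly, we identify $(x,y)$ with the vector $z$ given by

$$z_{\{i\}}=1-2x_i,\qquad z_{\{i,j\}}=1-2x_i-2x_j+4y_{ij}.$$

The linearization of a quadratic polynomial $f=\sum_{|U|\le2}f_U\sigma_U$ is $f[z]=\sum_U f_Uz_U$, where $z_\emptyset=1$.

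**Definition 1** A *formulation* for $X\subseteq\{0,1\}^n$ consists of

- a matrix variable $W\succeq0$ of order $N\ge0$;
- scalar variables $w_j$ with possibly infinite lower and upper bounds;
- $m$ linear equations or inequalities in $(W,w)$, called its *constraints*;
- an affine map $(W,w)\mapsto z$.

The image of the feasible set is its *relaxation*, and must contain $(x,(x_ix_j)_{i<j})$ for every $x\in X$. The formulation *implies* the inequalities valid for its relaxation. It is *linear* if $N=0$. Its *size* is $N+m$ plus the number of scalar variables.

Several matrix variables can be regarded as diagonal blocks of $W$. Bounds on entries of $W$ count as constraints. Some limit on the size is necessary, since $2^n$ nonnegative variables and one equation describe the convex hull.

We now define the two hierarchies. Let $r\ge1$ and $\bar r=\max\{r,2\}$. Consider vectors $u=(u_U)_{U\subseteq[n],\,|U|\le\bar r}$ with $u_\emptyset=1$, and let $z$ be the part of $u$ with $1\le|U|\le2$. The set $L_r(n)$ consists of the $z$ for which $u$ can be chosen with all $|u_U|\le1$ and

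$$\sum_{U\subseteq R}u_U\sigma_U\ge0\qquad\text{for all }|R|\le r,\ \sigma\in\{\pm1\}^R. \tag{2}$$

Thus $L_1$ is a box and $L_2$ is given by (1). For $r\ge2$, $L_r$ is the Sherali–Adams relaxation with products of $r$ bound factors.

Call a pair of sets $S,S'$ *linked* if $|S|,|S'|\le r$ and $|S\cup S'|\le\bar r$. The set $H_r(n)$ consists of the $z$ for which there are $u$ and a matrix $M$, indexed by the sets of size at most $r$, such that

$$M\succeq0,\qquad M(S,S')=u_{S\triangle S'}\quad\text{for all linked }S,S'. \tag{3}$$

The other entries of $M$ are not prescribed. The diagonal of $M$ consists of ones, and evaluating its quadratic form at $(\sigma_S)_{S\subseteq R}$ gives (2). Hence $H_r(n)\subseteq L_r(n)$.

For fixed $r$, both sets have formulations of polynomial size with $O(n^r)$ constraints. For $r\ge2$ this is immediate. The set $H_1(n)$ is Shor's relaxation, where $z$ is read off from $M$ and only the diagonal is constrained.

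**Remark 1** We have $H_2=H_1\cap L_2$. The inclusion from left to right is clear. For the converse, take Gram vectors $v_\emptyset,v_1,\dots,v_n$ for a point of $H_1\cap L_2$. By (2), the matrix $(u_{S\triangle S'})_{S,S'\subseteq\{i,j\}}$ is the moment matrix of a distribution. So a unit vector $v_{ij}$ with the required inner products with $v_\emptyset,v_i,v_j$ exists after adding a coordinate. No other inner product of $v_{ij}$ is prescribed.

Let $f$ be a quadratic polynomial in $t$ variables. A *placement* is an injection $\pi:[t]\to[n]$. For $s\in\{\pm1\}^t$, put

$$f^{\pi,s}(\sigma)=f(s_1\sigma_{\pi(1)},\dots,s_t\sigma_{\pi(t)}).$$

The inequalities $f^{\pi,s}[z]\ge0$ are the *copies* of $f$. Both hierarchies are preserved under restricting to a subset of the variables and under changing signs. Therefore $H_r(n)$ satisfies all copies of $f$ if $f[z]\ge0$ on $H_r(t)$, and likewise for $L_r$.

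Our main theorem is a quantitative converse. Let $\mathcal S=\{\pm1\}^t$ if $r=1$, and let $\mathcal S$ contain only the all-ones vector if $r\ge2$.

**Theorem 2** *Fix $r\ge1$ and a quadratic polynomial $f$ in $t$ variables such that $f[z]<0$ for some $z\in H_r(t)$. Consider a formulation for $\{0,1\}^n$, $n\ge t$, with $m$ constraints and size at most $\nu$, where $\nu\ge3$. Let $\eta$ be the fraction of placements $\pi$ for which it implies $f^{\pi,s}[z]\ge0$ for all $s\in\mathcal S$. Then*

$$\eta\le C\left(m\Big(\frac{\ln\nu}{n}\Big)^{r+1}+\frac{\ln^3\nu}{n}\right),$$

*where $C$ depends only on $f$ and $r$. For linear formulations, the same holds with $L_r(t)$ in place of $H_r(t)$.*

If $f$ is nonnegative on $\{\pm1\}^t$, define its *rank* as the least $r$ such that $f[z]\ge0$ on $H_r(t)$. It exists because (2) describes a probability distribution once $r\ge t$. Applying Theorem 2 to the level below the rank, with $\eta=1$, gives the following.

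**Corollary 3** *Let $f$ have rank $r\ge2$. Then $O(n^r)$ constraints suffice to imply all copies of $f$. Every formulation for $\{0,1\}^n$ of size at most $\nu$, with $\ln\nu=o(n^{1/3})$, that implies them has $\Omega((n/\ln\nu)^r)$ constraints. The same holds for linear formulations if the rank is defined by $L_r$.*

## 4 Limits of implicit formulations

This section proves Theorem 2. Denote the expression in the large parentheses by $\theta$. We may assume $\eta>0$. We may also assume $n\ge2t$ and $n\ge\ln\nu$, since otherwise $\theta\ge1/(2t)$. Then

$$(m+n^2)\Big(\frac{\ln\nu}n\Big)^{\bar r+1}\le\theta,\qquad\text{and}\qquad(m+n)\Big(\frac{\ln\nu}n\Big)^2\le\theta\ \text{ if }r=1. \tag{4}$$

As $\eta>0$, the polynomial $f$ is nonnegative on $\{\pm1\}^t$. Scale it so that $0\le f\le1$ there.

Let $\Pi$ be the set of placements counted by $\eta$. Expectations refer to independent uniform choices of $\pi\in\Pi$, $s\in\mathcal S$ and $\sigma\in\{\pm1\}^n$. The mean of a nonnegative function over $\Pi$ is at most $1/\eta$ times its mean over all placements. Put $K=2^t$.

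### 4.1 Dual solutions

Introduce slack variables so that all constraints are equations. There are then at most $\nu$ scalar variables. For each $\sigma$, fix a feasible point $(W(\sigma),w(\sigma))$ that represents it. We make the following changes, which retain these points and can only shrink the relaxation.

Replace the bounds of $w_j$ by the minimum and maximum of $w_j(\sigma)$, eliminate constant variables, and rescale the others to $[0,1]$. Replacing $w_j$ by $1-w_j$ where necessary, assume that $\mu_j:=\mathbb E\,w_j(\sigma)\le1/2$. Finally, restrict $W$ to the range of $\mathbb E\,W(\sigma)$.

The mean of the chosen points now satisfies $W\succ0$ and $0<w<1$. Hence Lagrange multipliers exist (Rockafellar 1970, Theorem 28.2). For $\pi\in\Pi$ and $s\in\mathcal S$, adding a suitable combination of the equations to $f^{\pi,s}[z]$ gives an affine function $\langle A,W\rangle+a^Tw+b$ that is nonnegative for all $W\succeq0$ and $0\le w\le1$.

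Write $a^\pm=\max\{\pm a,0\}$ and $\varphi(a,e)=a^+e+a^-(1-e)$. We obtain

$$f^{\pi,s}(\sigma)=c^{\pi,s}+\langle A^{\pi,s},W(\sigma)\rangle+\sum_j\varphi\big(a_j^{\pi,s},w_j(\sigma)\big) \tag{5}$$

with $c^{\pi,s}\ge0$ and $A^{\pi,s}\succeq0$. All terms on the right are nonnegative.

Let $Z_V$ be the linear part of the map $(W,w)\mapsto z_V$. Then $(A^{\pi,s},a^{\pi,s})$ equals $\sum_{U\ne\emptyset}f_Us_UZ_{\pi(U)}$ plus a combination of the $m$ coefficient vectors of the equations. This has two consequences.

- **(D1)** All pairs $(A^{\pi,s},a^{\pi,s})$ lie in a space of dimension at most $m+n^2$.
- **(D2)** If $r=1$, their averages over $s$, and the differences between the pairs for $s$ and $-s$, lie in a space of dimension at most $m+n$. Indeed, the quadratic terms cancel in both cases.

Choose $u$ for a point $z\in H_r(t)$ with $f[z]=-\varepsilon<0$, or for a point of $L_r(t)$ in the linear case. Set $u_U=0$ for $|U|>\bar r$, and define the test function

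$$D^{\pi,s}(\sigma)=\sum_{U\subseteq[t]}u_Us_U\sigma_{\pi(U)}.$$

It has mean one and satisfies $|D^{\pi,s}|\le K$ and $\mathbb E_\sigma[D^{\pi,s}f^{\pi,s}]=-\varepsilon$. Multiplying (5) by it and averaging gives

$$-\varepsilon\ \ge\ \underbrace{\mathbb E\Big[D^{\pi,s}\sum_j\varphi(a_j^{\pi,s},w_j)\Big]}_{T_1}+\underbrace{\mathbb E\big[D^{\pi,s}\langle A^{\pi,s},W\rangle\big]}_{T_2}. \tag{6}$$

We show that neither term can be substantially negative if $\theta/\eta$ is small. The dimension bounds enter through two standard facts.

**Lemma 4** *Let a finite set of vectors $v\in\mathbb R^I$ span a space of dimension at most $d$.*

*(a) There are $\lambda_i\ge0$ with $\sum_i\lambda_i\le d$ and $|v_i|\le\lambda_i\|v\|_1$ for all these $v$ and all $i$.*

*(b) There are $\lambda_i\ge0$ with $\sum_i\lambda_i\le d$ and $v_i^2\le\lambda_i\|v\|_2^2$ for all these $v$ and all $i$.*

**Proof** For (a), scale the nonzero vectors to $\|v\|_1=1$ and choose among them a basis of maximum volume. By Cramer's rule, each vector has coefficients in $[-1,1]$ in this basis. Let $\lambda_i$ be the sum of the absolute $i$-th entries of the basis vectors. For (b), take the diagonal of the orthogonal projector onto the span. $\square$

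### 4.2 Bounded scalar variables

In the rest of this section, implicit constants depend only on $f$, $r$ and $\delta$.

**Lemma 5** *For every $\delta\in(0,1)$, we have $T_1\ge-\delta-O(\theta/\eta)$.*

**Proof** We omit the superscripts $\pi,s$. Each $w_j$ attains both $0$ and $1$, and $\mu_j\le1/2$. So (5) and $f\le1$ give

$$|a_j|\le1,\qquad\sum_j|a_j|\mu_j\le1. \tag{7}$$

Let $e_j=\mathbb E_\sigma[Dw_j]$, so that $|e_j|\le K\mu_j$. Since $\varphi$ is affine in its second argument, $T_1=\mathbb E\sum_j\varphi(a_j,e_j)$. Moreover,

$$\varphi(a,e)\ge-|a|\operatorname{dist}(e,[0,1])\ge-|a||e|. \tag{8}$$

Put $\gamma=\delta/(3K)$. The indices with $\mu_j<\gamma/\nu$ contribute at least $-K\gamma$ in total, and we disregard them from now on.

Let $J_j$ be the union of all sets $V\subseteq[n]$ with $|V|\le\bar r$ and $|\mathbb E[w_j\sigma_V]|\ge\gamma\mu_j$. We bound its size by the usual proof of the lemma of Chang (2002). Choose such sets $V_1,\dots,V_p$ with union $J_j$, each containing an element outside its predecessors. The $\sigma_{V_i}$ are independent uniform signs. For suitable signs, $\xi=\sum_i\pm\sigma_{V_i}$ satisfies $\mathbb E[w_j\xi]\ge\gamma p\mu_j$. Jensen's inequality gives

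$$e^{\gamma^2p}\le\mathbb E[w_je^{\gamma\xi}]/\mu_j\le e^{\gamma^2p/2}/\mu_j.$$

Hence $|J_j|\le\bar rp\le2\bar r\gamma^{-2}\ln(\nu/\gamma)=O(\ln\nu)$. For $R_j=\pi^{-1}(J_j)$ and fixed $q$, it follows that

$$\Pr\big[|R_j|\ge q\big]\le\frac K\eta\Big(\frac{|J_j|}n\Big)^q=O\left(\frac1\eta\Big(\frac{\ln\nu}n\Big)^q\right). \tag{9}$$

Let $D_j$ consist of the terms of $D$ with $U\subseteq R_j$. By the definition of $J_j$,

$$\big|e_j-\mathbb E_\sigma[D_jw_j]\big|\le K\gamma\mu_j. \tag{10}$$

We distinguish three kinds of terms.

*Terms with $|R_j|\le r$.* By (2), $D_j$ is a probability density, so $\mathbb E_\sigma[D_jw_j]\in[0,1]$. By (7), (8) and (10), these terms contribute at least $-K\gamma$.

*Terms with $|R_j|>\bar r$.* Apply Lemma 4(a) to the vectors $(a_j\mu_j)_j$. By (D1) and (7), we have $|a_j|\mu_j\le\lambda_j$, where the $\lambda_j$ do not depend on $\pi,s$ and sum to at most $m+n^2$. These terms contribute at least $-K\sum_j\lambda_j\Pr[|R_j|>\bar r]$. By (9) and (4), this is $-O(\theta/\eta)$.

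*Terms with $r=1$ and $|R_j|=2$.* We pair $s$ with $-s$ and mark the quantities belonging to $-s$ with a prime. Let $b_j$ be the point closest to zero in the interval between $a_j$ and $a_j'$. Then $b_j$ and $a_j-b_j$ do not have opposite signs, so $\varphi(a_j,\cdot)=\varphi(b_j,\cdot)+\varphi(a_j-b_j,\cdot)$. The same holds for $a_j'$. Thus (8) gives

$$\frac{\varphi(a_j,e_j)+\varphi(a_j',e_j')}2\ \ge\ \varphi\Big(b_j,\frac{e_j+e_j'}2\Big)-K\,\frac{|a_j-a_j'|}2\,\mu_j .$$

The function $(D_j+D_j')/2=1+u_{R_j}s_{R_j}\sigma_{\pi(R_j)}$ is a probability density, and $|b_j|\le|a_j|$. As in the first case, the first summands contribute at least $-K\gamma$. The vectors $((a_j-a_j')\mu_j/2)_j$ have $\ell_1$-norm at most one, and by (D2) they span a space of dimension at most $m+n$. As in the second case, now with $q=2$, the second summands contribute $-O(\theta/\eta)$.

Altogether, $T_1\ge-3K\gamma-O(\theta/\eta)$. $\square$

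### 4.3 The matrix variable

For functions $F,Y$ from $\{\pm1\}^n$ to symmetric matrices of order $N$, write $\langle\!\langle F,Y\rangle\!\rangle=\mathbb E_\sigma\langle F(\sigma),Y(\sigma)\rangle$.

Let $\mathcal Y_\ell$ be the set of functions $Y=\psi\psi^T$ with $\langle\!\langle I,Y\rangle\!\rangle\le1$, where $\psi$ has $N$ rows, any number of columns, and polynomial entries of degree at most $\ell$. Passing to the Gram matrix of the coefficients of $\psi$ shows that $\mathcal Y_\ell$ is a linear image of a set $\{G\succeq0\mid\operatorname{tr}G\le1\}$. It is therefore convex and compact.

The next lemma is a variant of the low-degree approximation of Lee et al. (2015, Sect. 4).

**Lemma 6** *Let $W(\sigma)\succeq0$ and $\operatorname{tr}W(\sigma)\le1$ for all $\sigma$. Let $F$ have degree at most $\bar r$ and satisfy $-\beta I\preceq F(\sigma)\preceq\beta I$, where $\beta>0$. If $\delta>0$ and $p\ge\beta(1+\ln N)/\delta$ is an integer, then some $Y\in\mathcal Y_{p\bar r}$ satisfies $\langle\!\langle F,Y\rangle\!\rangle\le\langle\!\langle F,W\rangle\!\rangle+\delta$.*

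**Proof** Put $P=I-F/\beta$ and $\tau=\langle\!\langle I,W\rangle\!\rangle\le1$. If $\tau=0$ or $P$ vanishes identically, take $Y=\tau I/N$. Otherwise, let

$$Y=\frac{\tau P^{2p}}{\langle\!\langle I,P^{2p}\rangle\!\rangle},\qquad\alpha=\frac{\langle\!\langle P,W\rangle\!\rangle}\tau\in[0,2].$$

Since $W\preceq I$, Jensen's inequality gives $\langle\!\langle I,P^{2p}\rangle\!\rangle\ge\langle\!\langle W,P^{2p}\rangle\!\rangle\ge\tau\alpha^{2p}$. The power mean inequality, applied to a uniformly random eigenvalue of $P(\sigma)\succeq0$ with $\sigma$ random, now yields

$$\langle\!\langle P,Y\rangle\!\rangle\ge\tau\Big(\frac{\langle\!\langle I,P^{2p}\rangle\!\rangle}N\Big)^{1/(2p)}\ge\tau\alpha\Big(\frac\tau N\Big)^{1/(2p)}\ge\tau\alpha-\frac{\tau\ln(N/\tau)}p\ge\langle\!\langle P,W\rangle\!\rangle-\frac\delta\beta .$$

As $\langle\!\langle I,Y\rangle\!\rangle=\tau$, the claim follows. $\square$

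**Lemma 7** *If $u$ admits a matrix $M$ as in (3), then $T_2\ge-\delta-O((\theta/\eta)^{1/4})$ for every $\delta\in(0,1)$.*

**Proof** Let $B^\pi=\mathbb E_sA^{\pi,s}$. If $\mathbb E_\pi B^\pi=0$, then $T_2=0$. Otherwise, write $\mathbb E_\pi B^\pi=EE^T$ with $E$ of full column rank. Every $A^{\pi,s}$ has the form $EA'E^T$ with $A'\succeq0$. Replace it by $A'$, and replace $W$ by $E^TWE$. This preserves (5), (D1) and (D2), so we may assume $\mathbb E_\pi B^\pi=I$. By (5), we then have $\operatorname{tr}W(\sigma)\le1$ and $\langle\!\langle B^\pi,W\rangle\!\rangle\le1$.

*Step 1: passing to low degree.* Let $\Lambda=2K^4$. For $\kappa\in[0,1]^\Pi$, define

$$F_\kappa=\mathbb E_{\pi,s}[D^{\pi,s}A^{\pi,s}]+\Lambda\,\mathbb E_\pi[\kappa_\pi B^\pi],\qquad\Phi(Y,\kappa)=\langle\!\langle F_\kappa,Y\rangle\!\rangle-\Lambda\,\mathbb E_\pi\kappa_\pi .$$

Then $\Phi(W,\kappa)\le\langle\!\langle F_0,W\rangle\!\rangle=T_2$. Lemma 6 applies to $F_\kappa$ with $\beta=K+\Lambda$. So there is $\ell=O(\ln\nu)$ such that, for each $\kappa$, some $Y\in\mathcal Y_\ell$ has $\Phi(Y,\kappa)\le T_2+\delta$.

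Since $\Phi$ is affine in each argument, the minimax theorem provides a single $Y\in\mathcal Y_\ell$ that works for all $\kappa$. With $\rho_\pi=\langle\!\langle B^\pi,Y\rangle\!\rangle$, this means

$$\langle\!\langle F_0,Y\rangle\!\rangle+\Lambda\,\mathbb E_\pi(\rho_\pi-1)^+\le T_2+\delta. \tag{11}$$

Write $Y=\psi\psi^T$ and $\psi=\sum_V\psi_V\sigma_V$, where $\psi_V=0$ for $|V|>\ell$. For $Q,Q'\subseteq[n]$, put

$$\Gamma_A(Q,Q')=\sum_{V\subseteq[n]\setminus(Q\cup Q')}\operatorname{tr}\big(\psi_{Q\cup V}^TA\,\psi_{Q'\cup V}\big).$$

This is linear in $A$. For $A\succeq0$, the numbers $\omega_V=\operatorname{tr}(\psi_V^TA\psi_V)$ are nonnegative and sum to $\langle\!\langle A,Y\rangle\!\rangle$. By the definition and the Cauchy–Schwarz inequality,

$$\Gamma_A(Q,Q)=\sum_{V\supseteq Q}\omega_V\le\langle\!\langle A,Y\rangle\!\rangle,\qquad\Gamma_A(Q,Q')^2\le\Gamma_A(Q,Q)\,\Gamma_A(Q',Q'). \tag{12}$$

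Let $\zeta_\pi$ be the maximum of $|\Gamma_{B^\pi}(\pi(S),\pi(S'))|/\rho_\pi$ over all $S,S'\subseteq[t]$ with $|S\cup S'|>r$. Set $\zeta_\pi=0$ if $\rho_\pi=0$. By (12), $\zeta_\pi\in[0,1]$.

*Step 2: only unlinked pairs matter.* Fix $\pi,s$ and let $A=A^{\pi,s}$. The matrix

$$G(S,S')=\sum_{V\subseteq[n]\setminus\pi([t])}\operatorname{tr}\big(\psi_{\pi(S)\cup V}^TA\,\psi_{\pi(S')\cup V}\big),\qquad S,S'\subseteq[t],$$

is positive semidefinite. By orthogonality of the monomials,

$$\mathbb E_\sigma\big[D^{\pi,s}\langle A,Y\rangle\big]=\sum_{S,S'}u_{S\triangle S'}\,s_Ss_{S'}\,G(S,S'). \tag{13}$$

Extend $M$ by an identity block to all subsets of $[t]$. If $u_{S\triangle S'}$ is replaced by $M(S,S')$, the sum in (13) becomes nonnegative. This replacement changes only the coefficients of unlinked pairs, each by at most two.

Every unlinked pair satisfies

$$|\Gamma_A(\pi(S),\pi(S'))|\le K\rho_\pi\sqrt{\zeta_\pi}. \tag{14}$$

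For $r\ge2$, this holds because $A=B^\pi$ and $|S\cup S'|>r$. For $r=1$, one of the sets, say $S$, has at least two elements. Since $A\preceq KB^\pi$, we have $\Gamma_A(\pi(S),\pi(S))\le K\rho_\pi\zeta_\pi$ and $\langle\!\langle A,Y\rangle\!\rangle\le K\rho_\pi$. So (14) follows from (12).

By inclusion and exclusion,

$$G(S,S')=\sum_{R\subseteq[t]\setminus(S\cup S')}(-1)^{|R|}\,\Gamma_A\big(\pi(S\cup R),\pi(S'\cup R)\big).$$

An unlinked pair remains unlinked when $R$ is added to both sets. Hence $|G(S,S')|\le K^2\rho_\pi\sqrt{\zeta_\pi}$ for each of the at most $K^2$ unlinked pairs, and (13) is at least $-\Lambda\rho_\pi\sqrt{\zeta_\pi}$.

The mean of (13) over $\pi,s$ is $\langle\!\langle F_0,Y\rangle\!\rangle$. Using $\rho_\pi\sqrt{\zeta_\pi}\le\sqrt{\zeta_\pi}+(\rho_\pi-1)^+$ in (11), we find

$$T_2+\delta\ge-\Lambda\,\mathbb E_\pi\sqrt{\zeta_\pi}\ge-\Lambda\big(\mathbb E_\pi\zeta_\pi^2\big)^{1/4}. \tag{15}$$

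*Step 3: using the dimension.* Fix $S,S'\subseteq[t]$ with $q=|S\cup S'|>r$. Let $\mathcal I$ be the set of injections $\iota:S\cup S'\to[n]$, so that $|\mathcal I|\ge(n/2)^q$. For $\pi\in\Pi$, define a vector $v^\pi\in\mathbb R^{\mathcal I}$ by

$$v^\pi_\iota=\Gamma_{B^\pi}(\iota(S),\iota(S')).$$

These vectors are the images of the $B^\pi$ under a single linear map. By (D1) and (D2), their span has dimension at most $d$, where $d=m+n^2$ for $r\ge2$ and $d=m+n$ for $r=1$.

For given sets $V,V'$ of size at most $\ell$, at most $\ell^q$ injections satisfy $\iota(S)\subseteq V$ and $\iota(S')\subseteq V'$. Therefore (12), applied to $B^\pi$, gives

$$\|v^\pi\|_2^2\le\sum_\iota\ \sum_{V\supseteq\iota(S),\,V'\supseteq\iota(S')}\omega_V\omega_{V'}\le\ell^q\rho_\pi^2 .$$

By Lemma 4(b), $(v_\iota^\pi)^2\le\lambda_\iota\ell^q\rho_\pi^2$, where the $\lambda_\iota$ do not depend on $\pi$ and sum to at most $d$.

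Take $\iota$ to be the restriction of $\pi$ to $S\cup S'$. Over all placements, this restriction is uniform on $\mathcal I$. Over $\Pi$, the mean of $\lambda_\iota\ell^q$ is thus at most $d(2\ell/n)^q/\eta$, which is $O(\theta/\eta)$ by (4). Summing over the pairs $S,S'$ gives $\mathbb E_\pi\zeta_\pi^2=O(\theta/\eta)$. Together with (15), this proves the lemma. $\square$

**Proof of Theorem 2** Take $\delta=\min\{\varepsilon,1\}/4$. By (6) and Lemmas 5 and 7,

$$\varepsilon/2\le O(\theta/\eta)+O\big((\theta/\eta)^{1/4}\big).$$

Hence $\theta/\eta$ is bounded below by a positive constant. For linear formulations, $T_2=0$, and Lemma 5 uses only (2) and $|u_U|\le1$. $\square$

## 5 Exploiting linear constraints

Mallach (2021, Remark 2) relates the strength of inductive linearizations to the ratio between the right hand sides and the coefficients. This ratio bounds the number $k$ of ones in a solution. We show that $k$ governs the number of constraints at every level $r\ge2$, once a small violation is tolerated.

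**Theorem 8** *Fix $r\ge2$, $t\ge1$ and $\varepsilon>0$. For $n\ge2$ and $1\le k\le n$, the set $\{x\in\{0,1\}^n\mid\sum_ix_i\le k\}$ has a formulation of polynomial size with $O(k^r\log^2n)$ constraints and the following property. The restriction of any point $(x,y)$ of its relaxation to any $t$ variables is within $\ell_\infty$-distance $\varepsilon$ of $H_r(t)$. The same holds for $L_r(t)$ with a linear formulation.*

The proof uses hash functions with a familiar expansion property (cf. Buhrman et al. 2002). Kaibel et al. (2012) used perfect hashing to construct extended formulations.

**Proof** Let $\gamma=\min\{\varepsilon,1\}/(t^2+3)$, $L=\lceil2\log_2n\rceil$ and $B=2^{\lceil4/\gamma\rceil}k$. We call the fibers of a map $[n]\to[B]$ its *bins*. We claim that there are maps $h_1,\dots,h_L:[n]\to[B]$ with the following property. Every nonempty set $S$ with $|S|\le k$ has an element that shares its bin with another element of $S$ under at most $\gamma L$ of the maps.

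Choose the maps at random, fix $S$ with $|S|=p$, and expose its $Lp$ values one by one. Each falls into a bin already occupied under the same map with conditional probability at most $2^{-4/\gamma}$. If $S$ violates the property, this happens more than $\gamma Lp/2$ times. The probability of that event is at most $2^{Lp}2^{-2Lp}\le n^{-2p}$. The sum over all $S$ is less than one, which proves the claim.

Given $S$ with $|S|\le k$, take such an element, put it into $S_l$ for each $l$ under which it is alone in its bin, and repeat with the remaining elements. We obtain sets $S_1,\dots,S_L\subseteq S$ such that $h_l$ is injective on $S_l$ and each element of $S$ lies in at least $(1-\gamma)L$ of them.

The claim for $k=2$ also gives maps $g_1,\dots,g_L$ with a range of constant size, such that any two distinct indices agree under at most $\gamma L$ of them.

*The formulation.* Introduce variables $x_i^l\ge0$, and $y_{ij}^l\ge0$ for unordered pairs with $h_l(i)\ne h_l(j)$. For the other pairs, $y_{ij}^l$ stands for zero. With further variables $e_i\in[0,\gamma]$ and $e_{ij}\in[0,2\gamma]$, the affine map is

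$$x_i=\frac1L\sum_lx_i^l+e_i,\qquad y_{ij}=\frac1L\sum_ly_{ij}^l+e_{ij}.$$

For each $l$, each bin $b$ of $h_l$ and each other bin $b'$ of $h_l$, impose

$$\sum_{i\in b}x_i^l\le1,\qquad\sum_{i\in b,\,j\in b'}y_{ij}^l\le1. \tag{16}$$

For each pair $(l,l')$, call the $O(k)$ nonempty fibers of $i\mapsto(h_l(i),g_{l'}(i))$ *cells*. Require the sums

$$\bar x_c=\sum_{i\in c}x_i^l,\qquad\bar y_{cc'}=\sum_{i\in c,\,j\in c'}y_{ij}^l\quad(c\ne c')$$

to form a point of the relaxation $H_r$ whose variables are the cells. This takes $O(k^rL^2)$ constraints in total.

*Validity.* For a binary point with support $S$, let $x^l$ be the incidence vector of $S_l$, and let $y^l$ consist of its products. Then (16) holds, $\bar x$ is binary, and $\bar y$ consists of its products. The required values of $e_i$ and $e_{ij}$ respect their bounds.

*Strength.* Fix a feasible point, $t$ indices and $l$, and choose $l'$ uniformly. Let $c(i)$ be the cell of $i$. Every other element of the bin of $i$ lies in $c(i)$ with probability at most $\gamma$. By (16), the nonnegative difference $\bar x_{c(i)}-x_i^l$ therefore has mean at most $\gamma$. The same holds for $\bar y_{c(i)c(j)}-y_{ij}^l$ if $i$ and $j$ lie in different bins. If they lie in different cells of the same bin, both terms vanish.

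With probability at least $1-t^2\gamma$, the $t$ cells are distinct, and the restriction of $(\bar x,\bar y)$ to them lies in $H_r(t)$. In the remaining cases use the point $x=0$, $y=0$, which differs from $(x^l,y^l)$ by at most one in each coordinate. By convexity, the restriction of $(x^l,y^l)$ is within $(t^2+1)\gamma$ of $H_r(t)$. Averaging over $l$ and adding $e$ gives distance at most $(t^2+3)\gamma\le\varepsilon$. The proof for $L_r$ is identical. $\square$

Say that $X$ *shatters* a set of coordinates if its projection onto them is the full binary cube.

**Corollary 9** *Fix $r\ge2$ and a quadratic polynomial $f$ such that $f[z]$ is strictly positive on $H_r(t)$ and negative somewhere on $H_{r-1}(t)$. Suppose that every point of $X\subseteq\{0,1\}^n$ has at most $k$ ones, that $X$ shatters at least $k/3$ coordinates, and that $k\ge\ln^4n$. For formulations for $X$ of polynomial size that imply all copies of $f$,*

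$$\Omega\big((k/\log n)^r\big)\text{ constraints are necessary and }O(k^r\log^2n)\text{ are sufficient.}$$

*The same holds for linear formulations with $L_r$ and $L_{r-1}$.*

**Proof** For sufficiency, use Theorem 8 with $\varepsilon$ small enough. For necessity, note that projecting a formulation for $X$ onto $k'\ge k/3$ shattered coordinates gives a formulation for $\{0,1\}^{k'}$. Apply Theorem 2 at level $r-1$, where $\ln^3\nu/k'\to0$. $\square$

If $f$ has rank $r\ge2$, then $f+\alpha$ satisfies the hypothesis for every sufficiently small $\alpha>0$.

**Remark 2** The relaxations of Theorem 8 need not force $y_{ij}=x_ix_j$ at binary $x$. To obtain an exact model, one can adjoin any linearization in separate variables and equate the two copies of $x$ and of the objective.

## 6 Example applications

In Sects. 6.1 to 6.3, we consider formulations for $\{0,1\}^n$ with $m$ constraints and size at most $\nu$.

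### 6.1 The standard linearization

The slacks of (1) are the copies of $f=(1+\sigma_1)(1+\sigma_2)/4$. On $H_1(2)$, we have $f[z]=(\mathbf 1^TM\mathbf 1-1)/8\ge-1/8$. Equality holds when all three coordinates of $z$ are $-1/2$. On $L_1(2)$, the minimum is $-1/2$. Applying Theorem 2 to $f+\alpha$ gives the following.

**Corollary 10** *Fix $0\le\alpha<1/8$. There are at most $O(m\ln^2\nu+n\ln^3\nu)$ pairs $\{i,j\}$ for which a formulation implies all four inequalities (1) up to a violation of $\alpha$. For linear formulations, this holds for every fixed $0\le\alpha<1/2$.*

At polynomial size, the worst violation thus remains essentially that of Shor's relaxation until the number of constraints is almost quadratic.

### 6.2 Triangle inequalities and maximum cuts

The triangle inequalities are the copies of $1+\sigma_1\sigma_2+\sigma_1\sigma_3+\sigma_2\sigma_3$. By Remark 1, the point with $z_{\{i\}}=0$ and $z_{\{i,j\}}=-1/2$ belongs to $H_2(3)$, and it violates this inequality by $1/2$. Apply Theorem 2 to each of the four sign patterns. It follows that a formulation implies only $O((m+n^2)\ln^3\nu)$ triangle inequalities, even up to a fixed violation below $1/2$.

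Let $\alpha_{\rm GW}\approx0.878$ be the ratio of Goemans and Williamson (1995), which is attained with $O(n)$ constraints.

**Corollary 11** *Fix $\alpha\in(\alpha_{\rm GW},1]$ and let $\ln\nu=o(n^{1/3})$. Suppose that for every graph on $n$ vertices, the maximum cut is at least $\alpha$ times the bound given by the formulation. Then $m=\Omega((n/\ln\nu)^3)$.*

**Proof** Feige and Schechtman (2002) proved that there is a graph whose maximum cut $c^*$ is less than $\alpha$ times its Goemans–Williamson bound. Let it have $t$ vertices, and put

$$f=c^*/\alpha-\sum_{ij\text{ an edge}}(1-\sigma_i\sigma_j)/2.$$

Extend an optimal semidefinite solution by $z_{\{i\}}=0$. By Remark 1, this is a point of $H_2(t)$, and it has $f[z]<0$. The formulation implies $f[z]\ge0$ at every placement, so Theorem 2 applies with $r=2$ and $\eta=1$. $\square$

### 6.3 The Lasserre hierarchy

Level $d$ of Lasserre's hierarchy, denoted by $\mathrm{Las}_d(n)$, requires $u_\emptyset=1$ and $(u_{S\triangle S'})_{|S|,|S'|\le d}\succeq0$. It has $O(n^{2d})$ constraints. For $d=1$, only $O(n)$ are needed. No such saving is possible at higher levels.

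**Theorem 12** *Fix $d\ge2$ and let $\ln\nu=o(n^{1/3})$. Every formulation whose relaxation is contained in $\mathrm{Las}_d(n)$ has $\Omega((n/\ln\nu)^{2d})$ constraints.*

**Proof** The appendix constructs a quadratic polynomial $f$ such that $f[z]\ge0$ on $\mathrm{Las}_d(t)$, but not on $H_{2d-1}(t)$. The formulation implies all copies of $f$. Apply Theorem 2 with $r=2d-1$. $\square$

### 6.4 Knapsack and assignment problems

Let $X=\{x\in\{0,1\}^n\mid Ax\le b\}$ with $A,b\ge0$, and let $k$ be the largest number of ones in a solution. The support of such a solution is shattered. If $k\ge\ln^4n$, Corollary 9 applies, whatever the number of rows and the coefficients are. At polynomial size and up to logarithmic factors, implying (1) with a small fixed tolerance takes $k^2$ constraints, and doing so for the triangle inequalities takes $k^3$. In particular, if a constant fraction of the items fits into a knapsack, every polynomial-size linearization of all products that implies (1) has $\Omega(n^2/\log^2n)$ constraints.

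For the quadratic assignment problem with $q$ facilities, we have $n=q^2$ and $k=q$. Disjoint transpositions shatter $\lfloor q/2\rfloor$ coordinates. The most compact inductive linearization of Mallach (2021) has $q^3-q^2$ equations. By Theorem 8, $O(q^3\log^2q)$ linear constraints imply all $\Theta(q^6)$ triangle inequalities up to any fixed positive tolerance. For tolerances below $1/2$, the exponent three is optimal even among semidefinite formulations of polynomial size.

## 7 Conclusion and outlook

For local inequalities and objective-independent formulations of polynomial size, the number of constraints determines the attainable strength up to logarithmic factors. The optimal relaxations are $L_r$ in the linear case and $H_r$ in the semidefinite case. With a fixed tolerance, packing and assignment constraints help by replacing the number of variables with the number of ones in a solution.

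The exact logarithmic factors are not determined here. It would also be of interest to know whether $H_r$ remains optimal for sparse objectives that involve all variables, and how $H_3$ and the construction of Theorem 8 perform computationally.

## Appendix: separating $\mathrm{Las}_d$ from $H_{2d-1}$

Fix $d\ge2$ and put $r=2d-1$. We use an inconsistent parity system on a graph. The vectors in the last part follow the method of Grigoriev (2001) and Schoenebeck (2008). The graph is designed to make the threshold exact.

**The graph.** A *gadget* consists of $2d$ disjoint paths, called *strands*, with $2d$ edges, called *rungs*, between any two of them. Every vertex lies on exactly one rung. The rungs are linearly ordered, and each strand meets its rungs in this order from its lower to its upper end. Let $q$ be the number of vertices of a gadget.

Place a gadget at each node of a complete binary tree of height $h$. At each inner node, add a *junction* of $3d$ edges. Of these, $d$ match upper ends of the first child to upper ends of the second. The other $2d$ match the remaining upper ends of the children to the lower ends of the parent. The resulting graph $(V,E)$ is connected and has degrees two and three. Write $\partial C$ for the set of edges leaving $C\subseteq V$. We need two properties.

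**(P1)** *If $|\partial C|\le r$, then $C$ or its complement has at most $q$ vertices.*

In each gadget, some strand has no edge in $\partial C$. Assign to the gadget the side of the cut that contains this strand. Every other strand is joined to it by $2d$ rungs, and so has a vertex on that side.

Suppose that the three gadgets at a junction are not all assigned the same side. Then one differs from the other two. Each of its $2d$ edges in the junction, together with the two strands that this edge joins, contains an edge of $\partial C$. These $2d$ paths are disjoint, a contradiction. So all gadgets are assigned the same side. The other side meets only the at most $r$ strands that contain an edge of $\partial C$, which proves (P1).

**(P2)** *For large $h$, there is an integer $a$ with $2q\le a<|V|/2$ such that $a<|C|\le a+2q$ implies $|\partial C|>4r$.*

Let $|\partial C|\le4r$, and delete the at most $8r$ tree nodes whose gadgets meet an edge of $\partial C$. There remain $O(r)$ components, each lying on one side of the cut. Each is a complete subtree with $O(r)$ complete subtrees removed. So the number of possible values of $|C|$ is polynomial in $h$. Since $|V|>2^h$, a gap as in (P2) exists. Fix such $h$ and $a$.

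**The polynomial.** Let $b_v=-1$ for one vertex and $b_v=1$ for all others, and put $b(C)=\prod_{v\in C}b_v$. There is a sign variable for each edge and each vertex, so $t=|E|+|V|$. Define

$$p_v=\frac12\Big(\sum_{e\in\partial v}\sigma_e+3-\deg v-b_v\Big),\qquad g=\sum_{v\in V}(\sigma_v-p_v)^2 .$$

If $\sigma_{\partial v}=b_v$, then $p_v=\pm1$. Otherwise $p_v\in\{0,-2b_v\}$. Consequently,

$$1-b_v\sigma_{\partial v}=\tfrac23(\sigma_v-p_v)(\sigma_v+p_v)(3+2b_vp_v). \tag{17}$$

We show that $g[z]>0$ on $\mathrm{Las}_d(t)$, whereas $g[z]=0$ at some point of $H_r(t)$. By compactness, $f=g-\alpha$ then has the required properties for small $\alpha>0$.

**Positivity on $\mathrm{Las}_d(t)$.** Suppose that $g[z]\le0$, and let $v_S$, $|S|\le d$, be Gram vectors of the moment matrix. Extend $\sigma_S\mapsto v_S$ linearly. Then $g[z]$ is a sum of squared norms, so each $\sigma_v-p_v$ is mapped to zero. Since $d\ge2$, (17) gives $u_{\partial v}=b_v$.

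Call $C$ *settled* if $|\partial C|\le2d$ and $u_{\partial C}=b(C)$. The empty set and all single vertices are settled. Suppose that $C,C'$ are disjoint and settled, and that some edge set $S$ satisfies

$$|S|,\ |S\triangle\partial C|,\ |S\triangle\partial C'|\le d.$$

Then $v_{S\triangle\partial C}=b(C)v_S$ and $v_{S\triangle\partial C'}=b(C')v_S$, so $C\cup C'$ is settled. We use this rule in three ways.

1. The two ends of a rung form a settled set. Take $S$ to consist of the rung.
2. Let a settled set $C$ consist of all gadgets below a given one, together with the vertices of an initial segment of its rungs. Let $C'$ consist of the ends of the next rung. Then $\partial C\cap\partial C'$ and $\partial C'\setminus\partial C$ have at most two edges each, and $\partial C\setminus\partial C'$ has at most $2d-2$. Let $S$ consist of $\partial C\cap\partial C'$ and $d-2$ edges of $\partial C\setminus\partial C'$, or all of them if there are fewer.
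3. If the vertex sets of two sibling subtrees are settled, let $S$ consist of the $d$ edges between them.

Proceeding from the leaves to the root, we find that $V$ is settled. This gives $1=u_\emptyset=b(V)=-1$, a contradiction.

**A zero on $H_r(t)$.** Define a linear functional $\Psi$ on functions of the edge variables by

$$\Psi(\sigma_U)=\begin{cases}b(C)&\text{if }U=\partial C\text{ with }|C|\le a,\\0&\text{otherwise.}\end{cases}$$

It is well defined because the graph is connected and $a<|V|/2$. If $|U|\le3r$, then $|U\triangle\partial v|\le4r$. By (P2), either both or neither of these two sets fall under the first case. Hence

$$\Psi\big((1-b_v\sigma_{\partial v})\,\sigma_U\big)=0\qquad\text{for }|U|\le3r. \tag{18}$$

Call two edge sets $U,U'$ of size at most $r$ *adjacent* if $U\triangle U'=\partial C$ with $|C|\le2q$. Consider a walk $U_0,U_1,\dots$ with corresponding sets $C_1,C_2,\dots$. The set $C_1\triangle\dots\triangle C_i$ has boundary $U_0\triangle U_i$, of size at most $2r$. Its cardinality changes by at most $2q$ per step, so by (P2) it never exceeds $a$. Therefore

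$$b(C_1)\cdots b(C_i)=\Psi(\sigma_{U_0\triangle U_i}).$$

For each connected component of the adjacency relation, choose a member $U_0$ and a unit vector $e$, with orthogonal vectors for different components. For $U$ in this component, put $v_U=\Psi(\sigma_{U_0\triangle U})\,e$. Then

$$\langle v_U,v_{U'}\rangle=\Psi(\sigma_U\sigma_{U'}) \tag{19}$$

whenever $U,U'$ are adjacent or $U\triangle U'$ is not a cut.

Put $p_e=\sigma_e$ for edges $e$. For $S\subseteq E\cup V$ with $|S|\le r$, let $p_S=\prod_{i\in S}p_i$ and $u_S=\Psi(p_S)$. Each monomial $\sigma_U$ of $p_S$ arises by choosing at most one edge for every element of $S$. Let $\hat v_S$ be obtained from $p_S$ by replacing each $\sigma_U$ with $v_U$.

Suppose that $|S\cup S'|\le r$, and let $\sigma_U$ and $\sigma_{U'}$ be monomials of $p_S$ and $p_{S'}$. If two distinct edges were chosen for a vertex $v\in S\cap S'$, their symmetric difference with $\partial v$ has at most one edge. Hence $U\triangle U'=U''\triangle\partial C_0$ with $|U''|\le r$ and $|C_0|\le r\le q$. If $U\triangle U'$ is a cut, then so is $U''$, and (P1) shows that $U$ and $U'$ are adjacent. Thus (19) always applies, and

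$$\langle\hat v_S,\hat v_{S'}\rangle=\Psi(p_Sp_{S'})=\Psi\Big(p_{S\triangle S'}\prod_{v\in S\cap S'\cap V}p_v^2\Big).$$

All factors here involve the same set of at most $3r$ edges. Moreover, $p_v^2-1=(p_v^2-1)(1-b_v\sigma_{\partial v})/2$. By (18), the factors $p_v^2$ can therefore be removed one at a time. We conclude that $\langle\hat v_S,\hat v_{S'}\rangle=u_{S\triangle S'}$.

The Gram matrix of the $\hat v_S$ satisfies (3), so $u$ defines a point $z\in H_r(t)$. The linear map $\sigma_S\mapsto\hat v_S$ sends each $\sigma_v-p_v$ to zero. Hence $g[z]=0$, as required. $\square$
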